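# Efficient Reduction of Conditional Random Fields to Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodman (2002) reduced Conditional Random Fields (CRFs) to HMMs with tied parameters, but expected forward-backward training of the result to be impractical. We determine when such training takes polynomial time. With one extra parameter per lattice node, it always can. We construct a fixed HMM of polynomial size that has exactly the CRF's distribution at every parameter setting, and on which reestimation comes within $\epsilon$ of the optimum in polynomially many iterations. With the CRF's own weights as the only parameters, such a reduction exists if and only if paths in acyclic graphs can be approximately counted in nonuniform logarithmic space. Its existence would give NL ⊆ L/poly, and its nonexistence would give P ⊄ L/poly. For any fixed label set, the extra parameters are unnecessary.

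## 1 Introduction

Conditional Random Fields (Lafferty, McCallum, and Pereira, 2001) are maximum entropy (maxent) models whose outputs are whole label sequences. Once its input is known, a CRF is a *lattice*: an acyclic graph with $N$ nodes, each lying on a path from *start* to *end* and having at most two outgoing arcs. Each arc $e$ has a weight $w_e\in\{1,\lambda_1,\dots,\lambda_g\}$. A transition with several active features becomes a chain of arcs, and a choice among many labels becomes a tree of arcs of weight 1. Writing $w(x)$ for the product of the weights on a path $x$, the model is

$$P_\lambda(x)=\frac{w(x)}{Z_{start}},\qquad Z_u=\sum_{e:u\to v}w_eZ_v,\qquad Z_{end}=1. \tag{1}$$

A training example is a lattice together with a path. The log-likelihood $\ell$ of a list of examples is concave in $\theta=\log\lambda$.

We train over the *box* $1/3\le\lambda_i\le 2/3$. Larger ranges are inexpensive. If we use $R$ copies of $\lambda$ where a feature is true and $R$ copies of $\lambda'$ where it is false, its effective weight $(\lambda/\lambda')^R$ ranges over $[2^{-R},2^R]$. On the box, $3^{-N}\le Z_u\le 2^N$, so

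$$|\log Z_u|\le 1.1N,\qquad -2N\le\log P_\lambda(x)\le 0. \tag{2}$$

It is well known that a weighted lattice can be normalized locally, by giving arc $e$ the probability $w_eZ_v/Z_u$ (Abney, McAllester, and Pereira, 1999; Smith and Johnson, 2007). This loses the tying, so reestimating the resulting HMM does not train the CRF. Goodman (2002) kept the tying by using non-emitting loops: follow an arc with probability $\lambda_i$, and otherwise start again. The forward-backward algorithm, by which we always mean Baum-Welch reestimation, then trains the original weights.

Unfortunately, this network can restart exponentially often, and its updates are then exponentially small. For ordinary maxent models, Goodman proposed reordering the states between iterations. For CRFs he saw no way to do so, and left efficient training open.

In Section 2, we solve this problem with an HMM that is built once and never reordered. It has extra parameters that affect how long it runs, but not the distribution of its output. The forward-backward algorithm itself keeps them at values where the runs are short.

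In Section 3, we show that any small-memory method for approximating the $Z_u$ can replace the extra parameters, with no loss of exactness. In Section 4, we prove a converse, which identifies the original question, with no extra parameters, with an open question about space-bounded computation. We close with a discussion of related work and of what remains open.

## 2 Reduction to HMMs

Our HMMs have finitely many states, and their arcs may or may not emit symbols. A state either has constant transition probabilities, or *flips* a parameter $p$, leaving by a heads arc with probability $p$ and a tails arc with probability $1-p$. A final state is reachable from every state. An HMM is *exact* for a lattice if it emits each path $x$ with probability $P_\lambda(x)$ whenever all its parameters lie in $(0,1)$. Its *time*, at given parameter values, is the expected number of steps until it halts, maximized over the starting state.

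Given a training string, the forward-backward algorithm computes the posterior expected numbers $c_p^+$ and $c_p^-$ of heads and tails for each parameter. With $n_p=c_p^++c_p^-$, it replaces $p$ by $c_p^+/n_p$, clipped to $[1/3,2/3]$. In the coordinates $z_p=\log p$, this maximizes

$$Q(z)=\sum_p \left[c_p^+z_p+c_p^-\log(1-e^{z_p})\right]$$

over the box. If $\mathcal L$ is the HMM's log-likelihood, then $\mathcal L-Q$ is minimized at the current point (Dempster, Laird, and Rubin, 1977). Thus $\mathcal L$ never decreases, and $\nabla\mathcal L=\nabla Q$ at the current point. The latter equation can be written

$$\frac{c_p^+}{n_p}-p=\frac{1-p}{n_p}\,\frac{\partial\mathcal L}{\partial z_p}. \tag{3}$$

Fast training therefore requires small counts $n_p$.

The reduction rests on two ideas. The first is to give each node a parameter that serves as a guess for $Z_u$, and to normalize locally using the guesses. Wrong guesses leave an error factor at each node of the chosen path. The second idea is to correct these factors by testing every node, including those off the path. The tests almost always pass when the guesses are good, and they cancel the errors exactly whatever the guesses are.

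We need some small subnetworks. A *coin* is a non-emitting network that ends in heads or tails. Its *odds* are the probability of heads divided by that of tails.

**Lemma 1** *Let $m\ge2$. We can construct the following networks. The stated probabilities are exact for all inputs; the inequalities on the inputs are needed only for the bounds.*

*(a) From coins of probabilities $p,q\ge1/3$, a coin of odds $p/q$.*

*(b) From a coin of odds $y$ and one of probability $w\ge 1/3$, a coin of odds $wy$.*

*(c) From coins of odds $y_1,y_2$ with $1/2\le y_1+y_2\le2$, a coin of odds $y_1+y_2$, and a network that chooses $i$ with probability $y_i/(y_1+y_2)$.*

*(d) From a coin of odds $y$, a coin of odds $y^m$.*

*(e) From a coin of odds $y$, two coins of probabilities $a$ and $b$ with $a=yb$. If $|\log y|\le1/m$, then $a,b\ge1-3/m$.*

*Networks (a)–(c) have $O(1)$ control states and make $O(1)$ expected calls to their inputs, from any state. Networks (d) and (e) have $O(m)$ control states and make $O(m^2)$ expected calls.*

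*Proof* Part (a) is Goodman's network. Choose one of the two coins uniformly and flip it. On heads, report which was chosen, and otherwise repeat.

For (b), flip the first coin and report tails if it shows tails. Otherwise flip the second, reporting heads on heads and repeating on tails.

For (c), flip both coins. For the sum, report heads if exactly one shows heads, report tails if neither does, and otherwise repeat. For the choice, repeat until exactly one shows heads, and report which. Each round of (a)–(c) ends the procedure with probability at least $1/8$.

The other two parts use a walk on the integers that steps up on heads and down on tails. For (d), start at $m$ and stop at $0$ or $2m$. By the gambler's ruin formula, the odds of stopping at $2m$ are $y^m$. For (e), stop at $0$ or $m$. Let $b$ be the probability of stopping at $0$ when starting from $1$, and $a$ that of stopping at $m$ when starting from $m-1$. The same formula gives

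$$b=\frac{1+y+\dots+y^{m-2}}{1+y+\dots+y^{m-1}},\qquad a=\frac{y+y^2+\dots+y^{m-1}}{1+y+\dots+y^{m-1}}.$$

If $|\log y|\le 1/m$, the $m$ terms of the denominator are within a factor of 3 of one another, which gives the bound.

Finally, a walk $X_k$ on $\{0,\dots,j\}$ stops within $j^2$ expected steps. By symmetry we may assume that its drift is nonnegative, and then $X_k^2-k$ is a submartingale until it stops. ◇

These gadgets are familiar from work on Bernoulli factories. In particular, Huber (2017) uses the walk in (e), and its probabilities are the generalized Barker rules of Agrawal et al. (2023).

Now let $m=8N$. Introduce a parameter $\nu_u$ for each node $u\ne end$, and set $\nu_{end}=1/2$. For an arc $e:u\to v$ and a node $u\neq end$, define

$$\psi_u=(2\nu_u)^m,\qquad y_e=\frac{w_e\psi_v}{\psi_u},\qquad s_u=\sum_{e\text{ leaving }u}y_e,\qquad r_u=\log s_u,$$

with $\psi_{end}=1$. Here $\psi_u$ is the guess for $Z_u$, and $r_u$ is the local error. Unrolling $\psi_u=e^{-r_u}\sum_e w_e\psi_v$ gives

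$$\psi_u=\sum_{\gamma:\,u\to end}w(\gamma)\exp\Big(-\sum_{v\in\gamma,\ v\ne end}r_v\Big). \tag{4}$$

Conversely, any $\lambda$ and $r$ determine through Equation 4 a set of guesses whose local errors are $r$.

Call $(\lambda,\nu)$ *balanced* if $\lambda$ is in the box and every $|r_u|\le1/m$. In that case $|\log\psi_u-\log Z_u|\le1/8$. By Equation 2 we have $|\log 2\nu_u|<1/4$, so every $\nu_u$ lies in $[1/3,2/3]$.

**Theorem 1** *Every lattice has an HMM with parameters $(\lambda,\nu)$ and $O(N^5)$ states that is exact for all values of $\lambda$ and $\nu$. At balanced values its time is $O(N^6)$.*

*Proof* Since $y_e=w_e(\nu_v/\nu_u)^m$, parts (a), (d), and (b) of Lemma 1 give a coin of odds $y_e$. Part (c) gives a coin of odds $s_u$, and a way to choose an arc leaving $u$ with probability $y_e/s_u$. (Nothing is needed when only one arc leaves $u$.) Part (e) then gives coins with $a_u=s_ub_u$.

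The HMM keeps a current node $c$, initially *start*. It runs a *trial*, in which a walker is placed at $c$ and all nodes $u\ne end$ are examined in topological order.

- If the walker is at $u$, it flips $a_u$ and moves the walker along an arc $e$ chosen with probability $y_e/s_u$.
- If the walker is not at $u$, it flips $b_u$.

If any $a_u$ or $b_u$ shows tails, a new trial begins. If the trial is completed, the HMM emits the first arc the walker took and moves $c$ along that arc. It halts when $c=end$.

A trial follows a path $\gamma$ and is completed with probability

$$\prod_{u\neq end}b_u\prod_{e\in\gamma}y_e=\frac{\prod_{u\ne end}b_u}{\psi_c}\;w(\gamma).$$

The first factor on the right is positive and does not depend on $\gamma$. Hence the emitted arc is $e:c\to v$ with probability $w_eZ_v/Z_c$. The product of these probabilities along $x$ is $P_\lambda(x)$.

The state records $c$, the node being examined, the walker's position, two counters of size $O(m)$, and a constant number of bits. This makes $O(N^5)$ states, of which we keep those that are reachable.

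At balanced values, a coin of odds $s_u$ takes time $O(N^2)$, the coins $a_u,b_u$ take $O(N^4)$, and a trial takes $O(N^5)$. A trial is completed with probability at least $1-3N/m=5/8$, and fewer than $N$ arcs are emitted. ◇

Training depends on posterior counts, and the training path may be very improbable. This costs only a logarithm.

**Lemma 2** *If an HMM has time $T$ and emits $x$ with probability $P$, its expected number of steps given $x$ is $O(T(1+\log(1/P)))$.*

*Proof* From any state, the HMM halts within $\lceil 2T\rceil$ steps with probability at least $1/2$. Given $x$, it therefore survives $j$ such blocks with probability at most $\min(1,2^{-j}/P)$. Sum over $j\geq0$. ◇

The next lemma turns a bound on counts into a convergence rate, using the recurrence familiar from the Frank-Wolfe method.

**Lemma 3** *Suppose that at every iterate $\sum_pn_p\le n$. Suppose also that each iterate is joined to a maximizer of $\mathcal L$ over the box by a smooth curve $z(\sigma)$, $0\le\sigma\le1$, that stays in the box, has $|z_p'|\le1$ and $|z_p''|\le N$, and makes $\mathcal L(z(\sigma))$ concave. Then after $k\ge1$ iterations, $\mathcal L$ is within $16Nn/(k+1)$ of its maximum.*

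*Proof* Let $\Delta_k$ be the gap at iterate $k$. By concavity, the derivative of $\mathcal L(z(\sigma))$ at $0$ is at least $\Delta_k$, and $Q(z(\sigma))$ has the same derivative there.

On the box, $|\partial Q/\partial z_p|\le2n_p$ and $|\partial^2Q/\partial z_p^2|\le6n_p$, and the mixed derivatives vanish. The second derivative of $Q(z(\sigma))$ is thus at most $8Nn$ in absolute value. The update gains at least $Q(z(\sigma))-Q(z(0))$ for every $\sigma$, so

$$\Delta_{k+1}\le(1-\sigma)\Delta_k+4Nn\sigma^2 .$$

Take $\sigma=2/(k+2)$ and use induction. ◇

It remains to keep the parameters balanced as $\lambda$ changes. In Theorem 1 the likelihood does not depend on $\nu$, so by Equation 3 training would never move $\nu$. We give it a reason to move.

Join the training lattices in series, forming one lattice with $N$ nodes and one training path $x$. After the HMM of Theorem 1, append a *calibration segment* for each $u\ne end$. This segment flips the coin of odds $s_u$ exactly $2A$ times and emits the results, where $A=10Nm^2$. Its training string consists of $A$ heads and $A$ tails, in a fixed order. Since $s_u/(1+s_u)^2=1/(4\cosh^2(r_u/2))$, the total log-likelihood is, apart from a constant,

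$$\mathcal L(\lambda,\nu)=\ell(\lambda)-A\sum_u\phi(r_u),\qquad\phi(r)=2\log\cosh(r/2). \tag{5}$$

For each $\lambda$ in the box, the maximum over $\nu$ is $\ell(\lambda)$, attained at $\psi=Z$. Calibration therefore does not change the optimal weights.

**Theorem 2** *The HMM just described has $O(N^5)$ states. Start the forward-backward algorithm at any $\lambda$ in the box, with $\nu_u=Z_u^{1/m}/2$. Then every iterate is balanced, and after $k$ iterations the CRF log-likelihood $\ell(\lambda)$ is within $O(N^8/k)$ of its maximum over the box.*

*Proof* The calibration segments contain $O(NA)=O(N^4)$ coins of $O(N)$ states each, which gives the size.

Initially $r=0$, so $\mathcal L\ge-2N$ by Equation 2. Since $\mathcal L$ never decreases and $\ell\le0$, every iterate satisfies

$$\phi(r_u)\le\frac{2N}{A}=\frac1{5m^2}\le\phi(1/m).$$

The last step uses $\phi(r)\ge r^2/4-r^4/96$. As $\phi$ increases with $|r|$, every iterate is balanced.

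By Theorem 1, Lemma 2, and Equation 2, the posterior counts in the main network total $O(N^7)$. Each calibration coin has time $O(N^2)$, and each of its outcomes has probability at least $1/3$. These coins add $O(N^6)$. We may therefore take $n=O(N^7)$.

To construct the curve for Lemma 3, let $\theta^*$ maximize $\ell$ over the box. From an iterate with coordinates $(\theta,r)$, put

$$\theta(\sigma)=(1-\sigma)\theta+\sigma\theta^*,\qquad r(\sigma)=(1-\sigma)r,$$

and determine $\nu(\sigma)$ by Equation 4. Every point of this curve is balanced, and so lies in the box. By Equation 5, $\mathcal L$ is concave along the curve and is maximized at its end.

We have $|\theta_i'|\le\log2$ and $\theta_i''=0$. By Equation 4, $\log\psi_u$ is the logarithm of a sum of exponentials of linear functions of $\sigma$, whose slopes are at most $N\log2+1/8\le N$ in absolute value. Its first derivative is an average of these slopes, and its second is their variance. Dividing by $m$, the first two derivatives of $\log\nu_u$ are at most $1/8$ and $N/8$ in absolute value.

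Lemma 3 now bounds $\ell(e^{\theta^*})-\mathcal L$ by $O(N^8/k)$, and $\ell(\lambda)\ge\mathcal L$. ◇

## 3 Extensions

Hidden variables and hidden state sequences need no new construction. The HMM of Theorem 1 simply emits the observed part of each arc. It is still exact, and the log-likelihood still lies in $[-2N,0]$, so the iterates stay balanced and the counts remain $O(N^7)$. As usual with hidden variables, concavity is lost, and with it the guarantee of global optimality.

A more substantial extension removes the parameters $\nu$. Theorem 1 is exact for every $\nu$, so we may replace each flip of $\nu_u$ by any coin built from the $\lambda$s. An inaccurate coin can make the HMM slow, but cannot make it incorrect.

We describe such coins using *branching programs*. A branching program is an acyclic graph in which each internal node reads one input and branches on its value, and each leaf holds an output. Its size is its number of nodes, and its length is the largest number of reads on a path. Programs of polynomial size decide exactly the languages in L/poly, the class of nonuniform logarithmic space.

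**Theorem 3** *Let $D=3840N^3$. Suppose that for each node $u$ of a lattice there is a branching program of size at most $S$ and length at most $L$ that computes $\log Z_u$ to within $1/(32N)$, whenever the $\lambda_i$ are multiples of $1/D$ in the box. Then the lattice has an exact HMM whose only parameters are the $\lambda_i$. It has $S\cdot\mathrm{poly}(N,\log L)$ states, and its time is $L\cdot\mathrm{poly}(N,\log L)$ throughout the box.*

*Proof* The HMM can estimate $\lambda_i$ by flipping it, but it cannot store all the estimates, and the program needs consistent answers. We use the random rounding idea of Saks and Zhou (1999).

The coin for $u$ chooses $\kappa$ uniformly from $\{0,\dots,D-1\}$ and runs the program. To answer a read of $\lambda_i$, it flips $\lambda_i$ a total of $K=\lceil D^4\log(2DL)\rceil$ times. If $\hat\lambda$ is the fraction of heads, it answers $\lfloor D\hat\lambda+\kappa/D\rfloor/D$, clipped to the box. Let $\Phi$ be the program's output, clipped to $[-2N,2N]$. The coin then shows heads with probability $e^{\Phi/m}/2$. It has $O(SDK^2)$ states and time $O(LK)$. Its heads probability $\nu_u$ always lies in $(0,1)$, so substituting these coins in Theorem 1 gives an exact HMM.

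We show that $(\lambda,\nu)$ is balanced when $\lambda$ is in the box. For each of the at most $2N$ weights in the lattice, at most three values of $\kappa$ put $D\lambda_i+\kappa/D$ within $1/D$ of an integer. By Hoeffding's inequality, each estimate errs by more than $1/D^2$ with probability at most $1/(DL)$.

Hence, except with probability $\delta=7N/D$, all answers agree with the single grid point $\bar\lambda_i=\lfloor D\lambda_i+\kappa/D\rfloor/D$. Since $|\log\bar\lambda_i-\log\lambda_i|\le3/D$, in that event

$$|\Phi-\log Z_u|\le\eta:=\frac1{32N}+\frac{3N}{D}.$$

In every event, $e^{(\Phi-\log Z_u)/m}\le2$. The expectation of this quantity is $2\nu_u/Z_u^{1/m}$, and it lies between $(1-\delta)e^{-\eta/m}$ and $(1+2\delta)e^{\eta/m}$. Therefore

$$|\log\psi_u-\log Z_u|\le\eta+2m\delta\le\frac1{32N}+\frac{115N^2}{D}\le\frac1{2m}.$$

Comparing the definition of $s_u$ with Equation 1 gives $|r_u|\le1/m$. ◇

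**Corollary 1** *A linear-chain CRF with $q$ labels has an exact HMM in $\lambda$ alone, with $N^{O(q)}$ states and with time $N^{O(1)}$ on the box. An arbitrary lattice has one whose size and time are both $N^{O(\log N)}$.*

*Proof* For a chain, evaluate Equation 1 backward, rounding each $\log Z_v$ to a multiple of $1/(32N^2)$. Each node adds at most one rounding error to the largest error of its successors. The program holds $O(q)$ numbers of $O(\log N)$ bits and makes $O(N)$ reads.

In general, put a loop of weight 1 at *end*. Then $Z_u$ is an entry of the matrix obtained by squaring the weight matrix $\lceil\log_2N\rceil$ times. Evaluate this entry recursively, as in Savitch (1970), storing logarithms and treating zero separately. Errors at most double at each level, apart from $O(N)$ new roundings, so $O(\log N)$ bits per level suffice. The total space is $O(\log^2N)$. In both cases, apply Theorem 3. ◇

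Thus, for any fixed label set, Lemmas 2 and 3 give polynomial-time training with no extra parameters.

## 4 Complexity Results

Can the extra parameters be removed at polynomial cost for all CRFs? To make a negative answer as strong as possible, we use a generous definition of reduction.

A *plain reduction* assigns to each example, consisting of a lattice and a path $x$, an HMM with polynomially many states. Its only parameters are the weights of the lattice, and it must emit $x$ with probability $P_\lambda(x)$ for all $\lambda$. It may depend on $x$, may use arbitrary real constants, and need not be computable. For training, the HMMs of the examples are joined in series, as in Goodman's construction, with delimiters between them.

The reduction is *efficient* if, for every training set and every starting point in the box, the forward-backward algorithm comes within $\epsilon$ of the maximum log-likelihood in a number of iterations polynomial in $1/\epsilon$ and the total size of the lattices.

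By *approximate path counting* we mean the following problem. The input is the adjacency matrix of a graph on $1,\dots,n$ whose arcs all go from lower to higher nodes. If it has $C$ paths from $1$ to $n$, the output must be within 2 of $\log(1+C)$.

We first show that an efficient reduction must have short runs.

**Lemma 4** *In an efficient plain reduction, the HMM of an example with $N$ nodes makes $\mathrm{poly}(N)$ expected parameter flips, given that it emits $x$, at every $\lambda^\circ$ whose coordinates lie in $\{2/5,3/5\}$.*

*Proof* Let $n_i(\lambda)$ be the posterior count of $\lambda_i$ in this HMM. We begin by showing that it varies slowly.

Pair each state with the number of symbols of $x$ matched so far. This gives a chain with $S=\mathrm{poly}(N)$ transient states, absorbed in success or failure. Let $G(z)$ be the expected number of visits to state $z$, and $B(z)$ the probability of success from $z$. Then

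$$n_i=\sum_{z\text{ flipping }\lambda_i}G(z)B(z)/P_\lambda(x).$$

By the all-minors matrix-tree theorem (Chaiken, 1982), expected visits and absorption probabilities are ratios of polynomials in the arc probabilities, with nonnegative coefficients and degree at most $S$. If every arc probability changes by a factor within $e^{\pm\eta}$, then $n_i$ changes by a factor within $e^{\pm6S\eta}$. (Bounds of this kind are standard; see O'Cinneide, 1993.)

Put $\rho=1/(100S)$, and write $d=\|\theta-\theta^\circ\|_2$. On the box, $\log(1-\lambda_j)$ is 2-Lipschitz in $\theta_j$. Hence

$$n_i(\lambda)\ge n_i(\lambda^\circ)/2\qquad\text{whenever }d\le2\rho. \tag{6}$$

Next we build a training set that confines the iterates to this neighborhood. Let $M=32N/\rho^2$. For each weight $\lambda_j$ of the lattice, take a two-node lattice with parallel arcs of weights $\lambda_j$ and 1. Include $5M\lambda_j^\circ$ examples that choose the first arc and $5M$ that choose the second. Their log-likelihood is maximized at $\lambda_j^\circ$, and on the box its second derivative in $\theta_j$ lies in $[-2M,-M]$.

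Add the given example. The total size $N'$ is polynomial in $N$. By Equation 2, the negative log-likelihood $\Lambda$, with a suitable constant subtracted, satisfies

$$Md^2/2\le\Lambda\le Md^2+2N.$$

Start at $\theta^\circ$ with coordinate $i$ increased by $\rho$. Since $\Lambda$ never increases, every iterate has $Md^2/2\le M\rho^2+2N$, and so $d\le2\rho$.

After $k=\mathrm{poly}(N')$ iterations, $\Lambda$ is within 1 of its minimum. Then $Md^2/2\le2N+1$, and so $d\le\rho/2$. Thus $\theta_i$ has moved by at least $\rho/2$, and $\lambda_i$ by at least $\rho/6$.

On the other hand, $|\partial\ell/\partial\theta_i|\le N'$, and the added examples can only increase the count of $\lambda_i$. By Equations 3 and 6, each iteration moves $\lambda_i$ by at most $2N'/n_i(\lambda^\circ)$. Therefore $n_i(\lambda^\circ)\le12kN'/\rho$. Sum over $i$. ◇

**Theorem 4** *The following are equivalent.*

*(a) Every lattice has an exact HMM in $\lambda$ alone, of polynomial size and with polynomial time on the box.*

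*(b) There is an efficient plain reduction.*

*(c) Approximate path counting has branching programs of polynomial size.*

*Proof* Assume (a). By Lemma 2 and Equation 2, the counts are polynomial throughout the box. Lemma 3, with straight lines in $\theta$ as the curves, gives (b).

Assume (b). For each $n$ we build one lattice with two branches. The first branch is a single path $x$ of $2n^2$ arcs of weight $\mu$. The second begins with $2n$ arcs of weights $\mu_1,\dots,\mu_{2n}$. It continues through the complete acyclic graph on $1,\dots,n$, with arc $(i,j)$ replaced by a chain of $2n(j-i)$ arcs of weight $\lambda_{ij}$. Arcs of weight 1 are inserted to make the branching binary. Every path then has exactly $2n^2$ arcs that carry parameters.

Given an input graph and an integer $0\le c\le2n$, set $\mu_1,\dots,\mu_c$ to $2/5$, and set $\lambda_{ij}$ to $2/5$ for each absent arc. Set all other weights to $3/5$. Then

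$$P_\lambda(x)=\frac1{1+(2/3)^cC'},$$

where $C'$ counts each path of the input graph once, and each other path of the complete graph with weight at most $(2/3)^{2n}$. The complete graph has $2^{n-2}$ paths, so $C\le C'\le C+1$ and $C'\le2^{n-2}$.

We can estimate $P_\lambda(x)$ to within $1/20$ by simulation. Run the chain from the proof of Lemma 4, stopping after 100 times that lemma's bound on the number of flips. By Markov's inequality, this loses at most one percent of the probability of success.

Between flips, the chain moves according to constant probabilities. We tabulate in advance the distribution of the next flipping or absorbing state, to $O(\log n)$ bits. Simulating a flip requires at most one bit of the input. Repeating polynomially many times gives a randomized program of polynomial size whose estimates, for all $c$, are correct except with probability less than $2^{-n^2}$. Some fixed choice of its random bits works for all inputs (Adleman, 1978).

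Take the first $c$ whose estimate is at least $1/2$. One exists, because $P_\lambda(x)\ge4/5$ at $c=2n$. We have $C'\le\frac{11}9(3/2)^c$, and if $c>0$ we also have $C'\ge\frac9{11}(3/2)^{c-1}$. Hence $c\log(3/2)$ is within 1 of $\log(1+C)$. This proves (c).

Finally, assume (c). Number the nodes of a lattice $1,\dots,N$ in topological order, and suppose that its weights are multiples of $1/D$. Replace each arc $e:u\to v$ by $Dw_e$ parallel two-arc paths, followed by $v-u-1$ blocks of $D$ parallel two-arc paths. There are then exactly $D^{N-u}Z_u\ge1$ paths from $u$ to *end*.

Put $128N$ copies of this graph in series, and apply the program from (c). Dividing its answer by $128N$ and subtracting $(N-u)\log D$ gives $\log Z_u$ with error at most $(2+\log2)/(128N)<1/(32N)$. If we reserve $D$ middle nodes in every block, the node set is fixed and each adjacency bit depends on at most one weight. We therefore have a branching program of polynomial size in the weights, and Theorem 3 gives (a). ◇

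**Corollary 2** *If an efficient plain reduction exists, then* NL ⊆ L/poly. *If none exists, then* P ⊄ L/poly.

*Proof* Reachability in topologically ordered graphs is NL-complete. Appending seven two-way branchings multiplies $C$ by 128, after which approximate path counting distinguishes $C=0$ from $C>0$. For the second claim, paths can be counted exactly in polynomial time, so P ⊆ L/poly would give (c). ◇

Apart from its arcs of weight 1, the hard lattice in Theorem 4 is layered. It is a linear-chain CRF with polynomially many labels, some forbidden transitions, and one active feature per transition. The obstacle therefore already appears for the standard kind of CRF.

## 5 Discussion

The difficulty that Goodman noticed has two parts. The exponential number of restarts belongs to his particular network, and Theorem 1 removes it. The need to know the $Z_u$ approximately is shared by all plain reductions. An HMM of polynomial size has only logarithmic memory during a run, so it must either compute these quantities in that memory or keep them in its parameters. Theorem 4 characterizes the first option, and Theorem 2 shows that the second always works.

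Several ingredients have close relatives. Parameters that change the hidden data without changing the observed distribution are the working parameters of Meng and van Dyk (1997). The calibration term resembles the self-normalization penalty of Devlin et al. (2014) and the flow-matching loss of Bengio et al. (2021). In those two methods, imperfect calibration gives incorrect probabilities. Here it affects only the running time, and the penalty is itself an HMM likelihood.

An exact HMM is also a Bernoulli factory, that is, a procedure that makes one distribution from coins of unknown bias. Mossel and Peres (2005) characterized what finite automata can make from one coin, and asked how small the automata can be. Stumpf-Fétizon and Gonçalves (2025) obtain polynomial cost for ratios of long products, under assumptions on the factors. Closest to Theorem 1, Blanchet, Jin, and Liu (2026) sample paths exactly, with polynomial expected work, when arc factors are available through coins. These two samplers are general programs. Forward-backward training also needs the number of states to be polynomial, and Theorem 4 says precisely when size and time can be polynomial together.

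Our exponents are large, and we do not propose these networks as a replacement for gradient methods. Theorem 2 also needs one backward pass to initialize $\nu$.

Two questions remain. We do not know whether NL ⊆ L/poly is sufficient, as well as necessary, for an efficient plain reduction. We also do not know what happens without extra parameters if the HMM's likelihood need only equal the CRF's up to an exponentially small constant factor. Such an HMM would still train the right weights, and the simulation in Theorem 4 would not apply to it.

## References

Abney, S., D. McAllester, and F. Pereira. 1999. Relating probabilistic grammars and automata. In *ACL*.

Adleman, L. 1978. Two theorems on random polynomial time. In *FOCS*.

Agrawal, S., D. Vats, K. Łatuszyński, and G. O. Roberts. 2023. Optimal scaling of MCMC beyond Metropolis. *Advances in Applied Probability*, 55.

Bengio, E., M. Jain, M. Korablyov, D. Precup, and Y. Bengio. 2021. Flow network based generative models for non-iterative diverse candidate generation. In *NeurIPS*.

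Blanchet, J., J. Jin, and H. Liu. 2026. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

Chaiken, S. 1982. A combinatorial proof of the all minors matrix tree theorem. *SIAM Journal on Algebraic and Discrete Methods*, 3.

Dempster, A. P., N. M. Laird, and D. B. Rubin. 1977. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 39.

Devlin, J., R. Zbib, Z. Huang, T. Lamar, R. Schwartz, and J. Makhoul. 2014. Fast and robust neural network joint models for statistical machine translation. In *ACL*.

Goodman, J. 2002. Reduction of maximum entropy models to hidden Markov models. In *UAI*.

Huber, M. 2017. Optimal linear Bernoulli factories for small mean problems. *Methodology and Computing in Applied Probability*, 19.

Lafferty, J., A. McCallum, and F. Pereira. 2001. Conditional random fields: Probabilistic models for segmenting and labeling sequence data. In *ICML*.

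Meng, X.-L., and D. van Dyk. 1997. The EM algorithm: an old folk-song sung to a fast new tune. *Journal of the Royal Statistical Society B*, 59.

Mossel, E., and Y. Peres. 2005. New coins from old: computing with unknown bias. *Combinatorica*, 25.

O'Cinneide, C. A. 1993. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65.

Saks, M., and S. Zhou. 1999. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58.

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4.

Smith, N. A., and M. Johnson. 2007. Weighted and probabilistic context-free grammars are equally expressive. *Computational Linguistics*, 33.

Stumpf-Fétizon, T., and F. B. Gonçalves. 2025. Scalable Bernoulli factory MCMC for intractable marginalised posteriors. arXiv:2505.05438.
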